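# The Exact Limit of Noisy Matrix Completion at Proportional Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times n$ matrix, whose rank may be any fraction of $n$, is observed with noise on a random fraction $p$ of its entries. We determine the smallest achievable mean square error for every spectrum, sampling rate and noise level. A spectral iteration that knows neither the rank nor the spectrum attains this error on every incoherent matrix. No estimator does better when the singular vectors are random and the noise is Gaussian. The model therefore has no gap between statistical and computational limits. For rank $r$ and noise variance $\sigma^2$, the worst case over spectra is $\sigma^2d(1-d)/(p-d)$, where $d=r(m+n-r)/mn$, for every $p>d$.

## 1. Introduction

Filling in a partly observed data matrix is one of the basic uses of low-rank structure. When the observations are noisy, two questions arise: how small can the error be, and can an efficient algorithm make it that small?

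Keshavan, Montanari and Oh (2010) showed that a spectral estimate followed by local optimization has error within a constant factor of an oracle bound, provided the sample is much larger than the number of parameters. In their simulations the method was indistinguishable from the oracle at small rank. Later work has greatly weakened the hypotheses. The exact optimal error has remained open in the regime where the rank, the dimensions and the number of samples per row are all comparable. There the singular subspaces cannot be estimated consistently, and perturbation arguments do not apply.

This paper answers both questions in that regime, for an arbitrary spectrum. The proof has three parts. We first show that the singular values of a noisy matrix spread apart as the signal grows, which rules out the multiple fixed points that obstruct iterative algorithms in other problems. We then track exactly an iteration that reuses the same revealed entries at every step. Finally, an area identity shows that its error cannot be improved.

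### 1.1 Model Definition

Let $m\ge n$, with $m/n\to\alpha\ge1$ as $n\to\infty$. The unknown matrix $M\in\mathbb R^{m\times n}$ has operator norm at most a constant $L$, and the empirical distribution of its $n$ singular values converges to a law $\mu$. No further condition is placed on $\mu$. Low-rank, approximately low-rank and ill-conditioned matrices are all included.

Let $N=M+Z$ with $Z_{ij}=\xi_{ij}/\sqrt n$. The $\xi_{ij}$ are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite moments of all orders. Each position belongs to the revealed set $E$ independently with probability $p\in(0,1)$. We observe $E$ and $\mathcal P_E(N)$, where $\mathcal P_E$ sets the entries outside $E$ to zero.

Errors are measured with
$$\langle A,A'\rangle=\tfrac1m\operatorname{Tr}(A^TA'),\qquad |A|^2=\langle A,A\rangle .$$
Thus $|\widehat M-M|^2$ is the mean square error per entry for $\sqrt n\,M$, whose entries are typically of order one and carry noise of variance $\sigma^2$.

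### 1.2 Algorithm

Let $\varphi(A)$ be the trace of a square matrix divided by its dimension. For an odd polynomial $g(x)=\sum_kc_kx^{2k+1}$, put
$$g(R)=\sum_kc_k(RR^T)^kR,\qquad 
\operatorname{div}_R(g)=\sum_kc_k\sum_{l=0}^k\varphi\big((RR^T)^l\big)\,\varphi\big((R^TR)^{k-l}\big).$$

> **FreeShrink** (data $E,\mathcal P_E(N)$; parameters $p,\sigma,K,T$)
>
> 1. Set $X_0=0$.
> 2. For $t=0,\dots,T-1$, set $R_t=X_t+p^{-1}\mathcal P_E(N-X_t)$ and $X_{t+1}=g_t(R_t)$. Here $g_t$ minimizes $|g(R_t)-R_t|$ among odd polynomials of degree at most $2K+1$ with $\operatorname{div}_{R_t}(g)=0$.
> 3. Output $\widehat M=X_T+\lambda\,\mathcal P_E(N-X_T)$, where $\lambda=1-p\sigma^2/|\mathcal P_E(N-X_T)|^2$.

Each iteration takes $O(K)$ matrix multiplications and one least squares problem in $K+1$ unknowns.

### 1.3 Some Notations

We write $\circ$ for the entrywise product. A *word* in some $m\times n$ matrices is a product whose factors are alternately one of these matrices and the transpose of one of them. The empty word is the identity. The matrix $G$ is $m\times n$ with i.i.d. $\mathsf N(0,1/n)$ entries.

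The *Haar prior* is the law of $O_1MO_2^T$, where $O_1,O_2$ are independent uniformly random orthogonal matrices. It keeps the singular values of $M$ and randomizes the singular vectors.

Let $\nu_\tau$ be the limiting empirical distribution of the $2n$ numbers $\pm s_i$, where the $s_i$ are the singular values of $Y_\tau=\sqrt\tau M+G$. It depends only on $\mu,\alpha,\tau$. We shall see that it has a bounded density, also written $\nu_\tau$. Define
$$D(\tau)=1-\frac1\alpha\left[\frac{4\pi^2}3\int\nu_\tau(x)^3\,dx+(\alpha-1)^2\int\frac{\nu_\tau(x)}{x^2}\,dx\right],\tag{1}$$
omitting the last term if $\alpha=1$. For $\tau>0$ set
$$u(\tau)=\frac{D(\tau)}\tau,\qquad v(\tau)=\frac{u(\tau)}{1-D(\tau)},$$
and let $v_0=\lim|M|^2$.

### 1.4 Main Results

#### 1.4.1 Complete Observation

We begin with the case in which every entry is seen.

**Theorem 1.1.** *Under the Haar prior, $\mathbb E\,|M-\mathbb E[M\mid Y_\tau]|^2\to u(\tau)$. For every $\mu$ and $\alpha$, the function $D$ is continuous and nondecreasing, with $D(0)=0$ and $D<1$. The functions $u$ and $v$ are nonincreasing and locally Lipschitz on $(0,\infty)$.*

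The formula for the error is known (see Section 1.6). The new and essential assertion is that $D$ is monotone. It implies that the equation
$$\big(1-D(\tau)\big)\big(1-\sigma^2\tau\big)=1-p\tag{2}$$
has exactly one solution $\tau_*\in(0,\sigma^{-2})$. We set
$$\mathsf E_*=u(\tau_*),\qquad v_*=v(\tau_*).$$

#### 1.4.2 Matrix Completion

We call $M$ *incoherent* if every word $A$ in $M$ of length $k$, with $1\le k\le\log n$, satisfies
$$\max_{a,b}|\bar A_{ab}|\le L^k\,\frac{\log n}{\sqrt n},\qquad 
\bar A=\begin{cases}A,&k\text{ odd},\\ A-\varphi(A)I,&k\text{ even}.\end{cases}\tag{3}$$
This is a version, for all powers of $M$, of the strong incoherence of Candès and Tao (2010). It holds with probability tending to one under the Haar prior. It also holds for some highly structured matrices, such as normalized Hadamard matrices.

**Theorem 1.2.** *For every deterministic incoherent sequence $M$, the error $|\widehat M-M|^2$ of FreeShrink converges in probability to a constant $\mathsf E_{K,T}$ determined by $K,T,\mu,\alpha,p,\sigma$. Moreover,*
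$$\lim_{T\to\infty}\lim_{K\to\infty}\mathsf E_{K,T}=\mathsf E_* .$$

**Theorem 1.3.** *Let the noise be Gaussian. Under the Haar prior, the minimum of $\mathbb E|\widehat M-M|^2$ over all estimators converges to $\mathsf E_*$, and*
$$\frac{I\big(M;E,\mathcal P_E(N)\big)}{mn}\to\frac12\left[\int_0^{\tau_*}\!u(\tau)\,d\tau-\log(1+\tau_*v_*)+p\log\Big(1+\frac{v_*}{\sigma^2}\Big)\right].\tag{4}$$
*The minimax risk over incoherent matrices with the prescribed singular values also converges to $\mathsf E_*$.*

The estimators in Theorem 1.3 may know the singular values and use unlimited computation. Neither helps.

### 1.5 Matrices of Given Rank

Let $r/n\to\rho\in(0,1)$. The number of degrees of freedom per entry of a rank-$r$ matrix tends to $d=\rho(1+\alpha-\rho)/\alpha$.

**Theorem 1.4.** *The supremum of $\mathsf E_*$ over all $L$ and all limiting spectra of matrices of rank at most $r$ equals*
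$$\sigma^2\,\frac{d(1-d)}{p-d}$$
*if $p>d$, and is infinite if $p\le d$.*

Stable completion is therefore possible in polynomial time at every sampling rate above the parameter count, whatever the condition number. When $d\ll p$, the value is close to $\sigma^2r(m+n-r)/|E|$, the oracle benchmark of Candès and Plan (2010).

### 1.6 Comparison with Other Approaches to Matrix Completion

The bounds of Keshavan et al. (2010), Koltchinskii et al. (2011) and Negahban and Wainwright (2012) are sharp only up to constant or logarithmic factors. Chen et al. (2019) attain the oracle constant when the rank is small and the oversampling diverges. Without noise, Hariri (2026) and Yan et al. (2026) obtain the optimal order $nr\log n$ for nuclear norm minimization at bounded coherence. That quantity exceeds $mn$ in our regime.

Kabashima et al. (2016) proposed a replica formula for matrix factorization and completion at proportional rank. Maillard et al. (2022) found that the underlying approximation is not exact. For fully observed matrices, the optimal shrinkage and its error were derived by Bun et al. (2016), Troiani et al. (2022) and Pourkamali and Macris (2024). Semerjian (2024) obtained them through polynomial estimators. We include a proof of this formula because it shares its main step with the monotonicity.

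The closest results with fewer measurements than entries concern matrix sensing (Maillard et al., 2024; Xu et al., 2025). There the measurement matrices are independent and are Gaussian or behave like Gaussian ones. Entry sampling has a different limit: Gaussian measurements lead to $p=D+\sigma^2\tau$, while (2) reads $p=D+(1-D)\sigma^2\tau$. The latter has the form predicted for a subsampled random rotation of $\mathbb R^{mn}$ (Tulino et al., 2013). Theorem 1.1 shows that both equations have a unique solution.

Our results have three limitations. They are asymptotic, and give no sharp information when $r=o(n)$. Condition (3) is stronger than bounded coherence. Optimality is asserted for Gaussian noise, which the two theorems show to be least favorable at a given variance.

### 1.7 Related Work on Message Passing

FreeShrink is an instance of orthogonal, or vector, approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Spectral denoisers were used in such iterations by Romanov and Gavish (2018) and Xue et al. (2019). The usual analyses, such as that of Berthier et al. (2020), condition on a Gaussian or rotationally invariant measurement operator. This is not possible for a sampling mask.

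We use instead a non-backtracking expansion, an idea from Bayati et al. (2015). Graph sums and conditions like (3) appear in Male (2020), Dudeja et al. (2023) and Wang et al. (2024). Proving optimality through an area identity goes back to Méasson et al. (2008) and Deshpande and Montanari (2014). The flow in Lemma 2.2 is related to the heat flow map of Kim and Milman (2012).

### 1.8 On the Role of the Divergence Constraint

The entry $g(R)_{ij}$ depends on $R_{ij}$ with a slope close to $\operatorname{div}_R(g)$. If this slope is nonzero, the error at $(i,j)$ is correlated with the event $(i,j)\in E$, and the next iterate is biased. The constraint removes this direct dependence. Lemma 3.2 shows that the indirect dependence, through the other entries, is then negligible as well.

## 2. Proof of Theorem 1.1

We use three standard facts.

**Remark 2.1.**

(a) (Asymptotic freeness; Benaych-Georges, 2009.) Normalized traces of words in $M$ and $S=\sqrt\theta\,G$ converge in every $L^q$ to constants depending only on $\mu,\alpha,\theta$. For every $m\times n$ word $P$, the limits satisfy
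$$\langle S,P\rangle=\theta\sum_{P=ASA'}\varphi(A)\varphi(A'),\tag{5}$$
where the sum is over the untransposed occurrences of $S$. By induction on length, (5) determines all the limits from $\mu$ and $\alpha$.

(b) (Guo et al., 2005; Payaró and Palomar, 2009.) Observe a random vector $x$ with finite moments as $\sqrt s\,x$ plus standard Gaussian noise, and let $C$ be the posterior covariance. The mutual information has derivative $\frac12\mathbb E\operatorname{Tr}C$ in $s$, and $\frac d{ds}\mathbb E\operatorname{Tr}C=-\mathbb E\operatorname{Tr}C^2$.

(c) (Voiculescu, 1993.) Let $\nu$ be a bounded density of compact support, and $H\nu(x)=\mathrm{p.v.}\int\nu(y)(x-y)^{-1}dy$. For smooth $h$,
$$\iint\frac{h(x)-h(y)}{x-y}\,d\nu\,d\nu=2\int h\,H\nu\,d\nu,\qquad \int(H\nu)^2d\nu=\frac{\pi^2}3\int\nu^3dx .$$

Let $Q_\tau$ be the quantile function of $\nu_\tau$.

**Lemma 2.2.** *Under the Haar prior, $\mathbb E[M\mid Y_\tau]$ is obtained by applying to the singular values of $Y_\tau$ a nondecreasing function with values in $[0,L]$, which may depend on $Y_\tau$. For $0\le\tau\le\tau'$, the function $Q_{\tau'}-Q_\tau$ is nondecreasing.*

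**Proof.** Put $a=\sqrt\tau$ and $b_a(Y)=\mathbb E[M\mid aM+G=Y]$. Since $|M|$ is deterministic, for $a>0$ we have
$$b_a=\frac1{na}\nabla F_a,\qquad F_a(Y)=\log\mathbb E\exp\big(na\operatorname{Tr}(Y^TM)\big).$$
The function $F_a$ is convex and invariant under left and right rotations. Hence, for $Y=U\operatorname{diag}(s)V^T$, we have $b_a(Y)=U\operatorname{diag}(\psi(a,s))V^T$. Here $\psi(a,\cdot)$ is the gradient of a convex function invariant under permutations and sign changes (Lewis, 1995).

Monotonicity of this gradient, applied to $s$ and its reflections, gives $(s_i-s_j)(\psi_i-\psi_j)\ge0$ and $s_i\psi_i\ge0$. By symmetry, $\psi_i=\psi_j$ if $s_i=s_j$, and $\psi_i=0$ if $s_i=0$. Also $b_a(Y)$ has operator norm at most $L$. This proves the first claim.

For fixed $n$, the field $b_a$ is bounded, smooth and Lipschitz in $Y$. Let $\Phi_{a,a'}$ be the flow of $dY/da=b_a(Y)$ from time $a$ to time $a'$. For a smooth compactly supported test function $h$,
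$$\frac d{da}\,\mathbb E\,h\big(\Phi_{a,a'}(aM+G)\big)=\mathbb E\big[\nabla(h\circ\Phi_{a,a'})(aM+G)\cdot\big(M-b_a(aM+G)\big)\big]=0 .$$
So the flow carries the law of $aM+G$ to that of $a'M+G$.

Along the flow the singular vectors stay fixed and $ds_i/da=\psi_i$. The hyperplanes $s_i=s_j$ and $s_i=0$ are invariant, so the order $s_1\ge\dots\ge s_n\ge0$ is preserved. By the first claim, every $s_i$ and every gap $s_i-s_j$ with $i<j$ is nondecreasing.

The second claim therefore holds for the empirical quantile functions under this coupling. It passes to the limit, since these converge in probability at the continuity points of $Q_\tau$ and $Q_{\tau'}$. ∎

The symmetrized Marchenko–Pastur law $\nu_0$ has a bounded density and is supported in $\{|x|\ge\sqrt\alpha-1\}$. By Lemma 2.2 and symmetry, both $Q_\tau'$ and $|Q_\tau|$ are nondecreasing in $\tau$, almost everywhere. The lemma also shows that $\nu_\tau$ inherits the two properties of $\nu_0$. Now
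$$\int\nu_\tau^3\,dx=\int_0^1\frac{dw}{Q_\tau'(w)^2},\qquad\int\frac{\nu_\tau(x)}{x^2}\,dx=\int_0^1\frac{dw}{Q_\tau(w)^2}.$$
Both integrals are nonincreasing in $\tau$, and the first is positive. **Thus $D$ is nondecreasing and $D<1$.**

**Lemma 2.3.** *Let $R=M+G/\sqrt\tau$.*

*(i) The infimum of $\lim|g(R)-M|^2$ over odd polynomials $g$ is $u(\tau)$.*

*(ii) Among odd polynomials of degree at most $2K+1$ with $\lim\operatorname{div}_R(g)=0$, exactly one minimizes $\lim|g(R)-R|^2$. Its limiting error $v_K(\tau)=\lim|g(R)-M|^2$ is continuous in $\tau$, is at most $v_0$, and decreases to $v(\tau)$ as $K\to\infty$.*

**Proof.** Give the odd functions in $L^2(\nu_\tau)$ the inner product $(h,h')=\alpha^{-1}\int hh'\,d\nu_\tau$, with norm $\|\cdot\|$. Odd polynomials are dense. Put $f=2H\nu_\tau+(\alpha-1)/x$. By (5) and Remark 2.1(c), every odd polynomial $h$ satisfies
$$\lim\langle G,h(Y_\tau)\rangle=\lim\operatorname{div}_{Y_\tau}(h)=\frac1\alpha\iint\frac{h(x)-h(y)}{x-y}\,d\nu_\tau d\nu_\tau+\frac{\alpha-1}\alpha\int\frac{h(x)}x\,d\nu_\tau=(f,h).$$
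The middle equality is checked on monomials.

If $\alpha>1$, the function $1/x$ is smooth near the support, and $2\int x^{-1}H\nu_\tau\,d\nu_\tau=-(\int x^{-1}d\nu_\tau)^2=0$. Expanding $f^2$ and comparing with (1) gives $\|f\|^2=1-D(\tau)$.

Write $g(R)=R-h(Y_\tau)/\sqrt\tau$. Then
$$\lim|g(R)-M|^2=\frac{1-2(f,h)+\|h\|^2}\tau,\quad \lim|g(R)-R|^2=\frac{\|h\|^2}\tau,\quad\lim\operatorname{div}_R(g)=1-(f,h).$$
Letting $h\to f$ proves (i).

Under the constraint $(f,h)=1$, the two squared distances differ by a constant. Both are uniquely minimized by $h=f_K/\|f_K\|^2$, where $f_K$ is the projection of $f$ on the odd polynomials of degree at most $2K+1$. This projection is nonzero because $(f,x)=1$. Hence
$$v_K(\tau)=\big(\|f_K\|^{-2}-1\big)/\tau\ \downarrow\ v(\tau).$$
The quantity $\|f_K\|^2$ is a continuous function of finitely many moments of $\nu_\tau$, since the Gram matrix is nonsingular. These moments are continuous in $\tau$. Finally $v_K\le v_0$, because $g=0$ is admissible. ∎

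**Proof (Theorem 1.1).** Let $u_n(\tau)$ be the Bayes error. Lemma 2.3 gives $\limsup u_n\le u$.

For the converse, fix $\varepsilon>0$. With probability tending to one, all singular values of $Y_\tau$ lie in a fixed interval $[0,C]$. Divide it into finitely many intervals of $\nu_\tau$-mass at most $\varepsilon$. Consider the finitely many step functions on this partition with values in $\varepsilon\mathbb Z\cap[0,L]$.

With probability tending to one, every nondecreasing function with values in $[0,L]$ is within $O(\sqrt\varepsilon)$ of one of them in empirical $L^2$. This is because its oscillations on the intervals sum to at most $L$. Each step function is in turn within $\varepsilon$ of a fixed odd polynomial.

By Lemma 2.2, the posterior mean is therefore within $O(\sqrt\varepsilon)$ of one of finitely many polynomial estimators. Each of these has limiting squared error at least $u(\tau)$. Hence $u_n\to u$.

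It follows that $u\le L^2$ and that $u$ is nonincreasing. Since $\tau u(\tau)$ is nondecreasing,
$$0\le u(\tau)-u(\tau')\le u(\tau)\,\frac{\tau'-\tau}{\tau'}\qquad(\tau<\tau').$$
So $u$, $D$ and $v$ are locally Lipschitz, and $D(\tau)\to0$ as $\tau\to0$. At $\tau=0$ we have $Y_0=G$, so $f(x)=x$ and $D(0)=0$.

Lastly, Remark 2.1(b) and Jensen's inequality give $u_n'\le-u_n^2$. Thus $u_n/(1-\tau u_n)$ is nonincreasing, and so is its limit $v$. ∎

## 3. Proof of Theorem 1.2

### 3.1 Preliminary Remarks and Definitions

Let $B$ be the indicator matrix of $E$, and put
$$W_{ij}=B_{ij}/p-1,\qquad\zeta_{ij}=B_{ij}\xi_{ij}/p .$$
These variables are centered and uncorrelated, with variances $(1-p)/p$ and $\sigma^2/p$. Let $(W',\zeta')$ be an independent copy of $(W,\zeta)$.

We first run the iteration with fixed, nonrandom polynomials $g_t$. With $\Delta_t=M-X_t$ and $S_t=R_t-M$, it reads
$$\Delta_0=M,\qquad S_t=W\circ\Delta_t+\zeta/\sqrt n,\qquad\Delta_{t+1}=M-g_t(M+S_t).$$
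Let $A^{ij}$ denote $A$ with its $(i,j)$ entry set to zero. The *non-backtracking* version of the iteration is
$$\hat\Delta_0=M,\qquad\hat S_t=W\circ\hat\Delta_t+\zeta/\sqrt n,\qquad(\hat\Delta_{t+1})_{ij}=M_{ij}-g_t\big(M+\hat S_t^{\,ij}\big)_{ij}.\tag{6}$$
We also put $S_t'=W'\circ\hat\Delta_t+\zeta'/\sqrt n$.

Regard the row and column indices as disjoint sets. A *site* is an unordered pair consisting of a row and a column, so that $m\times n$ matrices are functions on sites. A *walk* $x=(x_0,\dots,x_\ell)$ is a sequence of indices alternating between rows and columns. Its *pattern* records which positions carry equal indices.

A *walk matrix* is a fixed finite linear combination of matrices of the form
$$A_{ab}=\sum_{x:\,x_0=a,\ x_\ell=b}\chi(x)\prod_{s=1}^\ell A^{(s)}_{\{x_{s-1},x_s\}}\prod_{(s,s')\in\mathcal C}W^{(s,s')}_{\{x_s,x_{s'}\}}.\tag{7}$$
The ingredients of (7) are as follows.

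- Each $A^{(s)}$ is $M$, $\zeta/\sqrt n$ or $\zeta'/\sqrt n$. In the last two cases the step is a *noise step*.
- $\mathcal C$ is a fixed list of pairs of positions of opposite parity, and each $W^{(s,s')}$ is $W$ or $W'$.
- The indicator $\chi(x)$ depends only on the pattern of $x$.

Walk matrices are closed under sums, products, transposition and entrywise multiplication by $W$ or $W'$. The deletion in (6) only restricts the pattern. Hence $\Delta_t,S_t,\hat\Delta_t,\hat S_t,S_t'$, and all words in them, are walk matrices.

### 3.2 Auxiliary Lemmas and Proof of Theorem 1.2

**Lemma 3.1.** *Let $A$ be a walk matrix and $q<\infty$. Uniformly in the indices,*
$$\|A_{ab}\|_{L^q}\le n^{-1/2+o(1)}\quad(a\ne b).$$
*If the walks of $A$ have even length, then for some $c=c(q)>0$,*
$$\|A_{aa}\|_{L^q}=O(1),\qquad\|A_{aa}-\mathbb E\varphi(A)\|_{L^q}=O(n^{-c}).$$

**Lemma 3.2.** *For every word $P$ of even length,*
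$$\mathbb E\varphi\big(P(M,\hat S_t)\big)-\mathbb E\varphi\big(P(M,S'_t)\big)\to0 .$$
*Also $\mathbb E\langle\hat\Delta_t,W\circ\hat\Delta_t\rangle\to0$ and $\mathbb E\langle\hat\Delta_t,\zeta/\sqrt n\rangle\to0$.*

**Lemma 3.3.** *Starting from $v_0$, define*
$$\theta_t=\frac{\sigma^2+(1-p)v_t}p,\qquad v_{t+1}=\lim\big|g_t(M+\sqrt{\theta_t}\,G)-M\big|^2 .$$
*Suppose that $\lim\operatorname{div}_{M+\sqrt{\theta_t}G}(g_t)=0$ for every $t$. Then the normalized trace of each word in $(M,S_t)$ converges in probability to the same limit as for $(M,\sqrt{\theta_t}\,G)$. Further, in probability,*
$$|\Delta_t|^2\to v_t,\qquad|B\circ\Delta_t|^2\to pv_t,\qquad\langle B\circ Z,\Delta_t\rangle\to0.\tag{8}$$

**Proof (Theorem 1.2).** Take for $g_t$ the polynomial of Lemma 2.3(ii) at $\tau_t=1/\theta_t$. Then Lemma 3.3 applies, with
$$\tau_t=\frac p{\sigma^2+(1-p)v_t},\qquad v_{t+1}=v_K(\tau_t).\tag{9}$$

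We claim that the polynomials computed by the algorithm converge in probability to these $g_t$. Suppose this holds before step $t$. Each normalized trace used at step $t$, and each quantity in (8), is a polynomial in the earlier coefficients. The coefficients of that polynomial are normalized traces of walk matrices, so they are bounded in probability. These quantities therefore have the same limits as in the run with fixed polynomials.

The least squares problem at step $t$ has a nonsingular limiting Gram matrix and a nonzero linear constraint. Its solution is thus continuous in the traces near their limits, and the claim follows. In particular (8) holds for the algorithm itself.

Since $|B\circ Z|^2\to p\sigma^2$, we get $\lambda\to v_T/(v_T+\sigma^2)$. Now
$$M-\widehat M=(1-B)\circ\Delta_T+B\circ\big((1-\lambda)\Delta_T-\lambda Z\big),$$
so (8) gives
$$\mathsf E_{K,T}=(1-p)v_T+p\,\frac{v_T\sigma^2}{v_T+\sigma^2}.$$

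All the $\tau_t$ lie in $[\tau_0,p/\sigma^2]$, where $v_K\to v$ uniformly by Dini's theorem. As $K\to\infty$, the recursion (9) therefore converges to the recursion with $v$ in place of $v_K$. Since $v$ is nonincreasing and at most $v_0$, the resulting sequence $\tau_t$ increases to a fixed point.

Using $D=\tau v/(1+\tau v)$, the fixed point condition can be written as $p=\mathsf p(\tau)$, where
$$\mathsf p(\tau)=\frac{\tau\,(v(\tau)+\sigma^2)}{1+\tau v(\tau)}=1-\big(1-D(\tau)\big)\big(1-\sigma^2\tau\big).\tag{10}$$
This is (2), so the fixed point is $\tau_*$, and
$$\lim_{T\to\infty}\lim_{K\to\infty}v_T=v_* .\tag{11}$$
Finally, (10) gives
$$(1-p)v_*+p\,\frac{v_*\sigma^2}{v_*+\sigma^2}=v_*-\frac{\tau_*v_*^2}{1+\tau_*v_*}=\frac{v_*}{1+\tau_*v_*}=\mathsf E_* .\tag{12}$$
∎

### 3.3 Proof of Lemma 3.1

It suffices to treat one matrix of the form (7). Expand $\mathbb EA_{ab}^{2k}$ over $2k$ walks, and group the terms by their joint pattern. The expectation of the random variables is a bounded constant determined by the pattern. It vanishes unless each noise step shares its site with another noise step, because $\xi$ is centered and independent of $B$.

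For each remaining pattern, identify the positions that carry equal indices. The steps then form a connected graph with even degrees, and the sum over indices is a graph sum as in Lemma A.1.

If $a\ne b$, the two roots are joined by $2k$ edge-disjoint paths, so the sum is $O(n^{-k+o(1)})$. If $a=b$, it is $O(1)$. The same expansion for a single closed walk gives
$$\mathbb EA_{aa}=\mathbb E\varphi(A)+O(n^{-1/2+o(1)}).$$

Next expand $\operatorname{Var}(A_{aa})$ over pairs of closed walks. A pattern contributes only if the two walks have random variables at a common site. They then share an index $b$ on the side opposite to $a$. Four edge-disjoint paths join $a$ to $b$, so the sum for fixed $b$ is $O(n^{-2+o(1)})$. Summing over $b$ gives $\operatorname{Var}(A_{aa})\le n^{-1+o(1)}$. Interpolating with the bounded higher moments completes the proof. ∎

### 3.4 Proof of Lemma 3.2

Expand $\operatorname{Tr}P(M,\hat S_t)$ over closed walks, using (6) recursively. Each occurrence of some $\hat S_s$ occupies an arc of the closed walk, which we call a *block*. The occurrences of $\hat S_t$ are the *outer* blocks. The *site of a block* is the pair of indices at its ends. The expansion has three properties.

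- Each block carries one centered variable, $W$ or $\zeta$, located at its site.
- Two blocks are either nested or have no step in common.
- A block and its parent have different sites.

The expansion for $S'_t$ is identical, except that the outer blocks carry primed variables. We compare the two expectations pattern by pattern.

Call a pattern *crossing* if two distinct indices are visited in the cyclic order $i,j,i,j$. Four edge-disjoint paths then join them. By Lemma A.1, such a pattern contributes at most $m^2n^{-2+o(1)}=o(n)$ to either expected trace.

If some site belongs to exactly one block, both expectations vanish. We may therefore assume that the pattern is non-crossing and that every block has a *partner*, meaning another block with the same site. We show that no outer block shares its site with a non-outer block. The two expectations are then equal, by independence across sites.

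**Claim.** *Let $A$ be a block or the complementary arc of an outer block. Let $I\subseteq J\subseteq A$, where $I$ and $J$ are blocks. Suppose that $I$ has the same site as $A$, and $J$ does not. Then every partner $J'$ of $J$ satisfies $I\subsetneq J'\subsetneq A$.*

Write $A=[a,d]$, $J=[a',d']$ and $I=[b,c]$, with $a\le a'\le b<c\le d'\le d$. Since there is no crossing, $x_a=x_b=:i$ and $x_c=x_d=:j$. Put $k=x_{a'}$ and $l=x_{d'}$. We have $(k,l)\ne(i,j)$, and after reversing the walk if necessary we may assume $k\ne i$.

The index $k$ is visited between the visits to $i$ at positions $a$ and $b$. So all its visits lie in $(a,b)$. Also $l\ne i$, since otherwise the positions $a,c,d',d$ would form a crossing. As $l$ is visited outside $[a,b]$, it is never visited inside $[a,b]$.

The block $J'$ has an end in $(a,b)$, strictly inside $A$, so $J'\subsetneq A$. Its other end is a visit to $l$, and hence comes after $b$. Thus $J'$ starts before $I$ and shares a step with it. It must contain $I$ strictly. This proves the Claim.

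Suppose now that two nested blocks $I\subsetneq A$ share a site. Choose such a pair with the fewest blocks between them. The parent $J$ of $I$ has a different site, so it lies strictly between them. By the Claim, so does a partner $J'$ of $J$. Both contain $I$, so $J$ and $J'$ form a nested pair with a common site and fewer blocks between them. This is a contradiction. Hence nested blocks never share a site.

Suppose finally that an outer block shares its site with a non-outer block $I$. They are not nested, so $I$ and its parent $J$ lie in the complementary arc of the outer block. By the Claim, $J$ is nested with its partner, which we have just excluded. This proves the first assertion.

For the two inner products, treat the bare factor $\hat\Delta_t$ as an outer block carrying the constant $1$. The closed walk then consists of two outer blocks, which are partners. A block without a partner still carries a centered variable, so the same argument applies. We may therefore replace the outer $W$ or $\zeta$ by its primed copy, after which the expectation is zero. ∎

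### 3.5 Proof of Lemma 3.3

We record two consequences of Lemma 3.1.

First, the norms $\big(\frac1m\mathbb E\operatorname{Tr}(A^TA)^{q/2}\big)^{1/q}$ of a walk matrix are bounded for every $q$. If such a norm tends to zero for $q=2$, then by interpolation it does so for every $q$. By Hölder's inequality, if walk matrices $S,\hat S$ satisfy $\mathbb E|S-\hat S|^2\to0$, then
$$\mathbb E\,|P(M,S)-P(M,\hat S)|^2\to0\quad\text{for every word }P.\tag{13}$$

Second, let $S$ be an $m\times n$ walk matrix and $P$ an $m\times n$ word. Expanding in $S-S^{ij}=S_{ij}e_ie_j^T$ gives
$$P(M,S)_{ij}-P(M,S^{ij})_{ij}=S_{ij}\sum_{P=ASA'}A_{ii}A'_{jj}+O_{L^q}\big(n^{-1+o(1)}\big).\tag{14}$$
Indeed, a transposed occurrence of $S$ contributes $S_{ij}$ times two off-diagonal entries. Every other omitted term is $S_{ij}^2$ times a product of entries of walk matrices.

We prove by induction on $t$ that
$$\mathbb E|\Delta_t-\hat\Delta_t|^2\to0,\qquad\mathbb E|\hat\Delta_t|^2\to v_t,\tag{15}$$
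obtaining the lemma along the way. The case $t=0$ is immediate. Assume (15). Then $\mathbb E|S_t'|^2\to\theta_t$. Since $W$ is bounded, also $\mathbb E|S_t-\hat S_t|^2\to0$.

Apply (14) with $S=S_t'$, multiply by $S_{ij}/m$, sum over $(i,j)$ and take expectations. The term containing $P(M,S^{ij})$ has mean zero, as one sees by integrating first over $(W'_{ij},\zeta'_{ij})$. The remainder contributes $O(n^{-1/2+o(1)})$. Lemma 3.1 lets us replace the diagonal entries by constants. Therefore
$$\mathbb E\langle S,P\rangle=\theta_t\sum_{P=ASA'}\mathbb E\varphi(A)\,\mathbb E\varphi(A')+o(1).$$

This is the recursion (5). So the expected normalized traces of words in $(M,S_t')$ have the Gaussian limits. Lemma 3.2 transfers these limits to $(M,\hat S_t)$, and (13) transfers them to $(M,S_t)$. Lemma 3.1 gives convergence in probability.

Since $B=p(1+W)$ and $B\circ Z=p\zeta/\sqrt n$, the limits (8) follow in the same way from (15) and the last part of Lemma 3.2.

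It remains to prove (15) at $t+1$. Apply (14) to the words that make up $g_t(M+\hat S_t)$. By Lemma 3.1, for some $c>0$,
$$(\hat\Delta_{t+1})_{ij}-\big(M-g_t(M+\hat S_t)\big)_{ij}=\delta_n(\hat S_t)_{ij}+O_{L^2}\big(n^{-1/2-c}\big).$$
Here $\delta_n$ is deterministic and tends to the limiting divergence of $g_t$, which is zero. The matrix on the left therefore tends to zero in $\mathbb E|\cdot|^2$. Together with (13) and the trace limits just proved, this gives (15) at $t+1$. ∎

## 4. Proof of Theorem 1.3

**The Haar prior is incoherent.** An entry of a word of length $k$ has the form $y^TAy'$. Here $A$ is a fixed matrix of norm at most $L^k$, and $y,y'$ are rows of $O_1$ or $O_2$. Apply concentration on the sphere to $y$, conditioning on $y'$ when they differ. Each inequality in (3) fails with probability at most $Ce^{-c\log^2n}$, and a union bound applies.

The conclusions of Section 3 hold along every incoherent sequence. They therefore hold uniformly over incoherent matrices with the given singular values, and in probability under the Haar prior. Projecting an estimate on the ball $\{|A|\le L\}$ cannot increase its error, and makes the error bounded. Upper bounds in probability thus give upper bounds in expectation.

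**The information in one entry.** Put $\gamma=\sigma^{-2}$ and $x=\sqrt nM_{11}$. Let $\mathcal D$ be the data at the positions other than $(1,1)$. With $z$ an independent standard Gaussian variable, define
$$e_n(s)=\mathbb E\operatorname{Var}\big(x\mid\mathcal D,\ \sqrt s\,x+z\big).$$
By symmetry among positions, the Bayes risk equals
$$(1-p)\,e_n(0)+p\,e_n(\gamma),\tag{16}$$
the two terms coming from the hidden and the revealed entries.

By (8), the error of $X_T$ on the hidden entries tends to $(1-p)v_T$. So (11) gives $\limsup e_n(0)\le v_*$. Linear estimation then yields
$$\limsup_{n\to\infty} e_n(s)\le\frac{v_*}{1+sv_*}.\tag{17}$$

Let $i_n(p)$ be the left side of (4). Differentiate in the revealing probability of each entry, and use symmetry and Remark 2.1(b):
$$i_n'(p)=I(M_{11};N_{11}\mid\mathcal D)=\frac12\int_0^\gamma e_n(s)\,ds .\tag{18}$$
This is nonnegative, uniformly bounded and nonincreasing in $p$. By (17),
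$$\limsup_{n\to\infty} i_n'(p)\le j(p):=\tfrac12\log\big(1+\gamma v_*(p)\big).\tag{19}$$
The function $j$ is continuous, because $\mathsf p$ in (10) is continuous and strictly increasing on $[0,\gamma]$.

**The area identity.** For $0<\tau\le\gamma$ put
$$\Psi(\tau)=\int_0^\tau u(s)\,ds-\log\big(1+\tau v(\tau)\big)+\mathsf p(\tau)\log\big(1+\gamma v(\tau)\big).$$
This function is locally Lipschitz, and $\Psi(0+)=0$. Almost everywhere,
$$\Psi'=\Big(u-\frac v{1+\tau v}\Big)+v'\Big(\frac{\mathsf p\gamma}{1+\gamma v}-\frac\tau{1+\tau v}\Big)+\mathsf p'\log(1+\gamma v).$$
The first bracket vanishes by the definition of $v$, and the second by (10). Hence
$$\int_0^pj(p')\,dp'=\tfrac12\Psi\big(\tau_*(p)\big).\tag{20}$$
At $\tau=\gamma$ we have $\mathsf p=1$, and the two logarithms in $\Psi$ cancel. Thus $\int_0^1j=\frac12\int_0^\gamma u$.

On the other hand, $p=1$ is the completely observed model. By Theorem 1.1 and Remark 2.1(b),
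$$\int_0^1i_n'(p)\,dp=i_n(1)=\frac12\int_0^\gamma u_n(\tau)\,d\tau\ \longrightarrow\ \int_0^1j(p)\,dp .$$
Combined with (19), this forces $i_n'\to j$ in $L^1(0,1)$. Now (20) gives (4). Since $i_n'$ is monotone and $j$ is continuous, $i_n'(p)\to j(p)$ at every $p\in(0,1)$.

**The risk.** By (18), the integrals over $[0,\gamma]$ of the two sides of (17) agree in the limit. The functions $e_n$ are uniformly Lipschitz, because Remark 2.1(b) gives $|e_n'|\le\mathbb Ex^4\le3L^4$. Hence $e_n(s)\to v_*/(1+sv_*)$ for every $s\in[0,\gamma]$. By (16) and (12), the Bayes risk tends to $\mathsf E_*$.

The Haar prior gives probability $1-o(1)$ to the incoherent class, and the loss may be taken bounded. So the minimax risk over that class is at least $\mathsf E_*-o(1)$. Theorem 1.2 gives the matching upper bound. ∎

## 5. Proof of Theorem 1.4

Under the Haar prior, Theorem 1.1 and Remark 2.1(b) give
$$\lim_{n\to\infty}\frac{2I(M;Y_\tau)}{mn}=\int_0^\tau\frac{D(s)}s\,ds=\big(D(\infty)+o(1)\big)\log\tau\qquad(\tau\to\infty).\tag{21}$$

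**Every spectrum of rank at most $r$ has $D\le d$.** The rank-$r$ orthogonal projections of $\mathbb R^n$ have an $\varepsilon$-net in operator norm of size at most $(C/\varepsilon)^{r(n-r)}$ (Szarek, 1982). Combine it with a volumetric net of the operator norm ball in $\mathbb R^{m\times r}$. This gives an $\varepsilon$-net of size at most $(C_L/\varepsilon)^{r(m+n-r)}$ for the matrices of rank at most $r$ and norm at most $L$.

Take $\varepsilon=\tau^{-1/2}\le1$, and let $M'$ be the net point nearest to $M$. Since $\tau|M-M'|^2\le1$, the Gaussian capacity bound gives
$$I(M;Y_\tau)\le H(M')+I(M;Y_\tau\mid M')\le r(m+n-r)\log(C_L\sqrt\tau)+\tfrac{mn}2\log2 .$$
By (21), $D(\infty)\le d$. Monotonicity gives $D\le d$ everywhere.

**Some spectrum has $D(\infty)=d$.** Let $M^\circ=UV^T/n$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have i.i.d. standard Gaussian entries. Its singular value distribution converges to a compactly supported law $\mu^\circ$, and its norm has bounded moments. Polynomial estimators therefore have the limiting errors computed in Lemma 2.3 for $\mu^\circ$. So the Bayes error for $M^\circ$ is asymptotically at most $u(\tau)$. With $Y=\sqrt\tau M^\circ+G$,
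$$\int_0^\tau u(s)\,ds\ge\limsup_{n\to\infty}\frac{2I(M^\circ;Y)}{mn}.$$

The mutual information is the difference between the differential entropies of $Y$ and $G$. Let $U_1,V_1$ be the top $r\times r$ blocks of $U,V$. Apply the chain rule to three parts of $Y$: its first $r$ columns, the top $r$ entries of its other columns, and the rest. Conditioning these parts further on $V$, on $(U,V_1)$ and on $(U,V)$, respectively, can only lower the entropy. Each part is then Gaussian, and
$$I(M^\circ;Y)\ge\frac m2\,\mathbb E\log\det\Big(I+\frac\tau nV_1V_1^T\Big)+\frac{n-r}2\,\mathbb E\log\det\Big(I+\frac\tau nU_1U_1^T\Big).$$
Since $\mathbb E\log\det(V_1V_1^T/n)=\sum_{k\le r}\mathbb E\log(\chi^2_k/n)\ge-Cn$, the right side is at least $\frac12r(m+n-r)\log\tau-Cn^2$. By (21), $D(\infty)=d$ for $\mu^\circ$.

**Conclusion.** Write $D_*=D(\tau_*)$. Equation (2) gives $D_*<p$ and
$$\sigma^2\tau_*=\frac{p-D_*}{1-D_*},\qquad\mathsf E_*=\sigma^2\,\frac{D_*(1-D_*)}{p-D_*}.$$
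The last expression increases with $D_*$. This proves the upper bound when $p>d$.

Now dilate $\mu^\circ$ by a factor $c$, which replaces $D(\tau)$ by $D(c^2\tau)$, and let $c\to\infty$. If $p>d$, then $\tau_*$ stays bounded away from zero, so $D_*\to d$ and the bound is approached. If $p\le d$, then $\tau_*$ cannot stay bounded away from zero along any subsequence. So $D_*\to p$ and $\mathsf E_*\to\infty$. ∎

## Appendix A. A Lemma on Incoherent Matrices

Let $\Gamma$ be a fixed connected bipartite multigraph with all degrees even, whose two sides are called rows and columns. Each edge is weighted either by the entry of $M$ at its end indices or by the constant $n^{-1/2}$. Assume that each constant edge is parallel to another constant edge.

One or two vertices, the *roots*, receive prescribed distinct indices. Let $\operatorname{val}(\Gamma)$ be the sum of the product of the edge weights over all injective extensions of this assignment.

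**Lemma A.1.** *Let $M$ be incoherent.*

*(i) With one root, $\operatorname{val}(\Gamma)=c_n+O(n^{-1/2+o(1)})$, where $c_n=O(1)$ does not depend on the index of the root.*

*(ii) With two roots joined by $k$ edge-disjoint paths, $\operatorname{val}(\Gamma)=O(n^{-k/2+o(1)})$.*

**Proof.** By inclusion–exclusion, the injective sum is a fixed linear combination of unrestricted sums over quotients of $\Gamma$. These quotients merge only vertices on the same side, and never merge the roots. They satisfy the same hypotheses, so it suffices to treat unrestricted sums.

Call a linear combination of words in $M$ *small* if its coefficients are bounded and all its entries are $O(n^{-1/2+o(1)})$. By (3), $M$ is small, and a product of two small matrices is a bounded multiple of the identity plus a small matrix. The multiple is zero if the product joins opposite sides. We allow edges, including loops and edges within one side, to carry any small matrix.

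Suppose that a non-root vertex has degree two. By connectivity, it has two distinct edges. Sum over its index.

- If one edge is constant, the other is its parallel constant edge. The sum removes the vertex and both edges, and gives a factor $m/n$ or $1$.
- Otherwise the two edges merge into one carrying the matrix product. Split this product into its small part and its multiple of the identity. The identity term contracts the edge, or deletes it if it is a loop. It vanishes if the edge joins the two roots.

Each operation lowers the number of vertices. It preserves connectivity, even degrees and the condition on constant edges. It does not decrease the size of the smallest edge cut between two roots.

We end with a bounded linear combination of graphs in which every non-root vertex has degree at least four. The coefficients do not depend on the indices of the roots. Suppose such a graph has $V$ non-root vertices, $e$ edges and total root degree $\delta$. Then $2e\ge4V+\delta$, so its sum is bounded in absolute value by
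$$n^{V-e/2+o(1)}\le n^{-\delta/4+o(1)}.$$
In case (ii), each root has degree at least $k$, so $\delta\ge2k$. In case (i), either $\delta\ge2$, or the graph is the root alone and contributes a constant. ∎

## References

- M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- F. Benaych-Georges. Rectangular random matrices, related convolution. *Probab. Theory Related Fields*, 2009.
- R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.
- J. Bun, R. Allez, J.-P. Bouchaud and M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 2016.
- E. Candès and Y. Plan. Matrix completion with noise. *Proc. IEEE*, 2010.
- E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.
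- Y. Chen, J. Fan, C. Ma and Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.
- Y. Deshpande and A. Montanari. Information-theoretically optimal sparse PCA. *ISIT*, 2014.
- R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 2023.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
- Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová. Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Trans. Inf. Theory*, 2016.
- R. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. *JMLR*, 2010.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
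- V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.
- A. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 1995.
- J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.
- A. Maillard, F. Krzakala, M. Mézard and L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*, 2022.
- A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*, 2024.
- C. Male. Traffic distributions and independence. *Mem. Amer. Math. Soc.*, 2020.
- C. Méasson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*, 2008.
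- S. Negahban and M. Wainwright. Restricted strong convexity and weighted matrix completion. *JMLR*, 2012.
- M. Payaró and D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.
- F. Pourkamali and N. Macris. Rectangular rotational invariant estimator for high-rank matrix estimation. *Inf. Inference* (preprint 2024).
- S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
- E. Romanov and M. Gavish. Near-optimal matrix recovery from random linear measurements. *PNAS*, 2018.
- G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *J. Stat. Phys.*, 2024.
- S. Szarek. Nets of Grassmann manifold and orthogonal group. *Proc. Research Workshop on Banach Space Theory*, 1982.
- E. Troiani, V. Erba, F. Krzakala, A. Maillard and L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. *MSML*, 2022.
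- A. Tulino, G. Caire, S. Verdú and S. Shamai. Support recovery with sparsely sampled free random matrices. *IEEE Trans. Inf. Theory*, 2013.
- D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.*, 1993.
- T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, 2024.
- Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. *COLT*, 2025.
- Z. Xue, X. Yuan, J. Ma and Y. Ma. TARM: a turbo-type algorithm for affine rank minimization. *IEEE Trans. Signal Process.*, 2019.
- H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
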